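# An Approximation Scheme for Selecting Search Heuristics on Planar Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A search algorithm can usually store only a few of the heuristics available to it. Rayner, Sturtevant and Bowling showed that greedy selection attains a $1-1/e$ fraction of the best possible utility. We raise this fraction to $1-\varepsilon$, for every fixed $\varepsilon>0$, for differential heuristics and directed differential heuristics on planar search graphs with uniform or product weights. The algorithm is deterministic and takes polynomial time for any subset size and any edge costs. Under an arbitrary default heuristic, the same factor holds for the total heuristic value. We also show that, unless P = NP, no approximation scheme for the utility can handle general graphs, general weights or general defaults.

## 1 Introduction

A differential heuristic stores the distance between every state and one *pivot*, and bounds other distances by the triangle inequality. Each pivot costs a table of memory, so only a limited number can be kept.

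Rayner *et al.* [2013] measure a set of heuristics by the weighted sum of its improvements over a default heuristic. Their main theorem is that greedy selection achieves at least $1-1/e\approx0.63$ of the optimal utility. This constant cannot be raised in general, even for differential heuristics. The hard instances, however, look nothing like the maps on which these heuristics are most often used.

In this paper we close the gap on planar graphs, both directed and undirected. Under uniform or product weights, we find in polynomial time a subset with utility at least
$$(1-\varepsilon)\,\mathrm{OPT}-\varepsilon\alpha ,$$
where $\alpha$ is the total value of the default heuristic. For the zero default this is a $(1-\varepsilon)$-approximation. The result extends to the game maps of Rayner *et al.*, whose diagonal moves cross.

We first show that, for the purpose of evaluating a subset, the states fall into a bounded number of types. We then express the utility through a bounded number of simpler objectives, and optimize them simultaneously by local search.

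## 2 Background

Pivot selection has been studied for ALT [Goldberg and Harrelson, 2005] and for differential heuristics [Sturtevant *et al.*, 2009]. The guarantees of Fuchs [2010] and Rayner *et al.* [2013] come from greedy submodular maximization [Nemhauser *et al.*, 1978]. Better ratios are available when a constant fraction of all candidates is selected [Filmus *et al.*, 2024], but they tend to $1-1/e$ as that fraction shrinks. We know of no earlier constant above $1-1/e$ for pivot selection on planar graphs.

The closest approximation schemes use local search with planar separators. They apply to hitting set [Mustafa and Ray, 2010], $k$-median [Cohen-Addad *et al.*, 2016] and maximum coverage [Chaplick *et al.*, 2018]. Bhore *et al.* [2026] exceed $1-1/e$ by a small constant for set systems of linear shallow cell complexity. All of these need the candidates to interact sparsely. Here the objects being covered are *pairs* of states, and even on a star every two leaf pivots interact.

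We borrow the exchange analysis from that line of work, along with several other ideas. Our separators follow Lipton and Tarjan [1979] and the Voronoi separators of Marx and Pilipczuk [2015]. Portals on shortest paths follow Thorup [2004]. Lemma 1 is a form of the known argument bounding the VC-dimension of planar distances [Chepoi *et al.*, 2007; Bousquet and Thomassé, 2015; Le and Wulff-Nilsen, 2024; Karczmarz and Zheng, 2024]. Local search on an auxiliary objective appears in Khanna *et al.* [1998], and preselecting elements of large marginal value for several objectives appears in Udwani [2018].

## 3 Subset Selection of Differential Heuristics

### 3.1 Optimization Problem

Let $G$ be a strongly connected search graph on a set $V$ of $n$ states, with non-negative rational costs and distances $\delta$. We call $G$ planar if it is planar when directions are ignored. The candidate set $C$ is one of the following.

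- **DHs.** $G$ is undirected, and each state $p$ gives the candidate $|\delta(i,p)-\delta(j,p)|$.
- **DDHs.** Each state $p$ gives a *to* candidate $(\delta(i,p)-\delta(j,p))^+$ and a *from* candidate $(\delta(p,j)-\delta(p,i))^+$.

Here $x^+=\max\{x,0\}$. A non-negative admissible default heuristic $h^\emptyset$ is given as a table, and $h^H$ is the maximum of $h^\emptyset$ and the heuristics in $H\subseteq C$. For weights $W_{ij}\ge0$, the utility is
$$\mathcal U(H)=\sum_{i,j}W_{ij}\,h^H(i,j)-\alpha,\qquad \alpha=\sum_{i,j}W_{ij}\,h^\emptyset(i,j).\tag{1}$$
It is monotonic and submodular [Rayner *et al.*, 2013]. We write OPT for its maximum subject to $|H|=d$. Any approximation scheme must restrict the graph, the weights and the default.

**Proposition 1** *Unless P = NP, the following hold for DHs with unit costs.*

*(a) On general graphs with uniform weights and the zero default, no polynomial-time algorithm has ratio $1-1/e+\varepsilon$ for a fixed $\varepsilon>0$.*

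*(b) On stars there is no polynomial-time approximation scheme for $\mathcal U$, either with arbitrary weights and the zero default, or with uniform weights and an arbitrary default.*

*Proof.* (a) Covering the most elements with $d$ out of $k$ sets is NP-hard to approximate beyond $1-1/e$ [Feige, 1998]. Create a state for each set and $T=\lceil10(d+k+1)/\varepsilon\rceil$ copies of each element. Join each set to the copies of its elements, and add a center adjacent to everything. If this gives $n_0$ states, attach $\Delta=n_0^2$ new leaves to the center.

Take $W_{ij}=1$, and let $\mathrm{cov}(H)$ count the elements covered by the sets that are pivots of $H$. Consider two states that are not pivots. A leaf and a copy have heuristic value 1 if the element is covered, and 0 otherwise. Two leaves have value 0. There are at most $5(d+k+1)\Delta$ other ordered pairs, each of value at most 2. Hence
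$$\mathcal U(H)\le2\Delta T\,(\mathrm{cov}(H)+\varepsilon/2).$$
OPT is at least $2\Delta T$ times the optimal coverage, so ratio $1-1/e+\varepsilon$ for $\mathcal U$ gives ratio $1-1/e+\varepsilon/2$ for coverage.

(b) Covering the most edges of a graph with $d$ vertices has no approximation scheme [Petrank, 1994]. Make the vertices the leaves of a star. Two distinct leaves have DH value 2 if one is the pivot, and 0 otherwise. Either put unit weight on the pairs that are edges and none elsewhere, or use uniform weights and a default equal to 0 on those pairs and $\delta$ elsewhere. In both cases $\mathcal U$ is four times the number of covered edges. □

### 3.2 Potentials

From now on $G$ is planar, and we are given a probability distribution $\mu$ on $V$ with $W_{ij}\le\mu_i\mu_j$. Expectations over $i$ and $j$ draw them independently from $\mu$. Define
$$\Lambda=\max_{|H|=d}\ \mathbb E\max_{h\in H}h(i,j)\ \ge\ \mathrm{OPT}.\tag{2}$$
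We will find a subset of utility $\mathrm{OPT}-O(\varepsilon)\Lambda$.

The case $\Lambda=0$ is trivial. Otherwise greedy selection estimates $\Lambda$, so we can rescale the costs and the default to have $1/2\le\Lambda\le1$. We take $M=1/\varepsilon$ to be an integer of at least 10. A *constant* may depend on $\varepsilon$, but $O(\cdot)$ hides only absolute factors. We assume that $d$ exceeds a sufficiently large constant, since otherwise all subsets can be tried.

A *potential* is a function $f:V\to\mathbb R$ with $f(v)\le f(u)+\delta(u,v)$ for all $u,v$. Examples are $\delta_i=\delta(i,\cdot)$ and $m=\mathbb E\,\delta_i$. Potentials are closed under maxima, minima and adding a number. For $P\subseteq V$, let
$$f[P](j)=\max_{p\in P}\,(f(p)-\delta(j,p))^+,\qquad \xi_P(i)=\max_{p\in P}|\delta(i,p)-m(p)|,$$
both being zero when $P$ is empty.

Primes mark the corresponding objects in the reversed graph. Let $P$ and $P'$ be the *to* and *from* pivots of $H$. For DHs, both are the set of all pivots, and primed and unprimed objects coincide. Then
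$$\max_{h\in H}h(i,j)=\max\{\delta_i[P](j),\ \delta'_j[P'](i)\}.\tag{3}$$
Lemmas 1–5 apply equally to the reversed graph.

By convexity, $\max_{p\in P}(\delta(i,p)-m(p))^+\le\mathbb E_j\,\delta_i[P](j)$ and $\max_{p\in P}(m(p)-\delta(j,p))^+\le\mathbb E_i\,\delta_i[P](j)$. Splitting $P$ into sets of at most $d$ pivots gives
$$\mathbb E\,\xi_P\le2\lceil|P|/d\rceil.\tag{4}$$
Call a potential *tame* if $|f-m|\le M$ everywhere. A tame potential satisfies
$$f[P](j)\le M+\xi_P(j).\tag{5}$$

### 3.3 Hubs and Portals

Take states $u_1,\dots,u_k$, possibly repeated, and real offsets $w_1,\dots,w_k$. A pair of indices is *leading* if, at some state $v$, its two values of $w_a+\delta(u_a,v)$ are strictly below the values of all other indices.

**Lemma 1** *The leading pairs form a planar graph.*

*Proof.* Perturb the offsets to remove ties while preserving strict inequalities. Attach a new leaf $z_a$ to each $u_a$. Let cell $a$ consist of $z_a$ and the states where $a$ has the least value.

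If $a$ beats $c$ at $v$, then by the triangle inequality it beats $c$ all along a shortest path from $u_a$ to $v$. So the cells are connected. If $a$ is first and $b$ is second at $v$, then a shortest path from $z_b$ through $u_b$ to $v$ stays in cells $a$ and $b$, so these cells are adjacent. Contracting the cells proves the claim. □

The next lemma controls rare states with very large heuristic values.

**Lemma 2** *There is a set $Q$ of $O(1)$ states, called hubs, such that for all $P,i,j$,*
$$\delta_i[P](j)\le\delta_i[Q](j)+1600+2\xi_{P\cup Q}(j).\tag{6}$$
*It can be found in polynomial time.*

*Proof.* Put $R=400$ and
$$c(v,p)=m(v)+\delta(v,p)-m(p)\ge0,\qquad I_p=\{v:c(v,p)\le4R\}.$$
Note that $p\in I_p$. If $q\in I_p$, then
$$\delta(i,p)-\delta(j,p)\le[\delta(i,q)-\delta(j,q)]+4R+[\delta(j,q)-m(q)]+[m(p)-\delta(j,p)].$$
It therefore suffices that $O(1)$ states meet every $I_p$. Exhaustive search then finds them.

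Ding *et al.* [1994] proved that a finite family of non-empty sets is met by $O(1)$ points if (i) it has no five members of which every two share a point outside the other three, and (ii) it has no three pairwise disjoint members. Since $v\in I_p$ means $\delta(v,p)-m(p)\le4R-m(v)$, a violation of (i) would give a $K_5$ of leading pairs in the reversed graph.

For (ii), suppose $I_{p_1},I_{p_2},I_{p_3}$ are disjoint. Let $g_j=\delta_j-m$ and $A_j=\{v:g_j(v)<-R\}$. By (4), $\Pr_j(|g_j(v)|>R)\le2/R$ for each $v$. Let $\pi$ be the probability that two independently drawn sets $A_j$ intersect.

Following Clarkson and Shor [1989], draw 101 states and give them zero offsets. If two of their sets intersect, fix a common point. With probability at least $1-198/R\ge1/2$ no other set contains it, and then the pair is leading. Lemma 1 gives $\binom{101}2\pi/2\le3\cdot101$, so $\pi\le0.12$. Since $3\pi+18/R<1$, there are $j_1,j_2,j_3$ whose sets $A_{j_b}$ are pairwise disjoint and which satisfy $|g_{j_b}(p_a)|\le R$ for all $a,b$.

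Fix a shortest path from each $j_b$ to each $p_a$. Along it $g_{j_b}$ is non-decreasing, and
$$g_{j_b}(v)=g_{j_b}(p_a)-c(v,p_a).\tag{7}$$
Its *head* is the part where $g_{j_b}<-3R$, and its *tail* is the rest. The head lies in $A_{j_b}$. The tail contains $p_a$ and lies in $I_{p_a}$ by (7). No head is empty, since otherwise $j_b$ would lie in all three sets $I_{p_a}$.

Suppose a state $v$ lies in a head from $j_b$ and in the tail from $j_e$ to $p_a$. Then $e\ne b$, and $c(v,p_a)\ge g_{j_b}(p_a)-g_{j_b}(v)>2R$. By (7), $g_{j_e}(v)<-R$. This puts $v$ in $A_{j_b}\cap A_{j_e}$, which is impossible.

Contracting the heads from each $j_b$ and the tails into each $p_a$ now gives a $K_{3,3}$ minor, contradicting planarity. □

Let $\Pi$ be a shortest path ending at $x$. We say that $\Pi$ *intercepts* $(j,p)$ if some shortest path from $j$ to $p$ contains a state $v\in\Pi$ with
$$m(x)-\delta(v,x)\ge m(p)-\delta(v,p).\tag{8}$$

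**Lemma 3** *Let $f$ be a random tame potential and $0<\beta\le1$. There is a set $X\subseteq\Pi$ of $O((M/\beta)^2)$ states, called portals, such that for every $j$,*
$$\mathbb E_f\big(f[P_j](j)-f[X](j)\big)^+\le\beta,\qquad\text{where }P_j=\{p:\Pi\text{ intercepts }(j,p)\}.$$

*Proof.* For $v\in\Pi$ define
$$e_f(v)=\min\{2M,\ f(v)+\delta(v,x)-f(x)\},\qquad \ell_j(v)=\delta(j,v)+\delta(v,x).$$
Both are non-increasing along $\Pi$, and $0\le e_f\le2M$. Cut $\Pi$ into $O((M/\beta)^2)$ runs on which $\mathbb E\,e_f$ varies by at most $\beta^2/(10M)$. Let $X$ consist of the last state of each run.

Fix $j$ and put $F_f(v)=f(x)+e_f(v)-\ell_j(v)$, so that $F_f(v)\le f(v)-\delta(j,v)$. If $(j,p)$ is intercepted at $v$, then (8) and tameness give
$$f(p)-\delta(v,p)\le\min\{f(v),\ 2M+f(x)-\delta(v,x)\},$$
and hence $f(p)-\delta(j,p)\le F_f(v)$. It suffices to show that $\mathbb E(\max_\Pi F_f-\max_XF_f)\le\beta$.

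A state with $\ell_j(v)>\ell_j(x)+2M$ has $F_f(v)<F_f(x)$. Cut the rest of $\Pi$ into at most $5M/\beta$ intervals on which $\ell_j$ varies by at most $\beta/2$. The intervals do not depend on $f$. For every $f$, the first state of some interval maximizes $F_f$ to within $\beta/2$.

Moving from such a state $v$ to the portal $q$ of its run lowers $F_f$ by at most $e_f(v)-e_f(q)$. This quantity is non-negative with mean at most $\beta^2/(10M)$. Summing over the intervals adds at most $\beta/2$. □

Our intercepting paths come from forests. For non-empty $S\subseteq V$, let
$$\psi_S(v)=\max_{x\in S}\,(m(x)-\delta(v,x)).$$
An *$S$-forest* is a rooted spanning forest in which the *root path* of each state $v$ is a shortest path to a root $x\in S$ attaining $\psi_S(v)$. Dijkstra's algorithm constructs one. If $p\in S$, then any root path that meets a shortest path from $j$ to $p$ intercepts $(j,p)$.

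We write $Y(B)$ for the union of the root paths of the states in $B$. Lemmas 9 and 10, proved independently in Appendix A, divide a planar graph along few root paths.

## 4 Surrogate Utility

### 4.1 Partitioning States into Types

For a fixed goal, the best pivot may change with every start. After a small enlargement of the pivot set, a short list serves almost as well.

**Lemma 4** *There is a constant $s$ with the following property. Let $f$ be a random tame potential and $|P|\le d$. Then there are $P^+\supseteq P$ with $|P^+|\le|P|+\varepsilon d$, and lists $T_j\subseteq P^+$ of size at most $s$, such that for every $j$,*
$$\mathbb E_f\big(f[P](j)-f[T_j](j)\big)^+\le4\varepsilon.$$

*Proof.* Assume $P\ne\emptyset$. Apply Lemma 10 to a $P$-forest $F$, with $A=P$ and a constant $r\le d$. This gives parts $V_a$ and sets $B_a$. Let $B$ be the union of the $B_a$, with one state added if it is empty. Then $|B|=O(d/\sqrt r)$. Let $S$ be the set of roots reached from $B$.

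On the trees of $F$ rooted in $S$ we have $\psi_S=\psi_P$. Take any $S$-forest and replace its parent pointers on these trees by those of $F$. The result is an $S$-forest $F^*$ containing these trees. Apply Lemma 9 to $F^*$ with $A=B\cup S$. We obtain $O(d/\sqrt r)$ root paths of $F^*$, whose union $Y^*$ contains $Y(B)$.

Form $P^+$ by adding to $P$ the portals of these paths, with $\beta=\varepsilon$. This adds $O(d\varepsilon^{-4}/\sqrt r)\le\varepsilon d$ states when $r$ is large.

For each $j$, some four or fewer of these paths contain the first state of $Y^*$ on every path starting at $j$. This follows from Lemma 9 if $j\notin Y^*$, and one path suffices otherwise. For $j\in V_a$, let $T_j$ consist of their portals and $P\cap V_a$. Then $|T_j|\le r+O(\varepsilon^{-4})$.

If $p\in P\setminus V_a$, a shortest path from $j$ to $p$ meets $Y(B)$ at some state $u$. It first meets $Y^*$ at a state $v$ no later than $u$, and
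$$\psi_S(v)\ge\psi_S(u)-\delta(v,u)=\psi_P(u)-\delta(v,u)\ge m(p)-\delta(v,p).$$
So one of the four paths intercepts $(j,p)$, and Lemma 3 finishes the proof. □

We now replace the potentials $\delta_i$ by a constant number of potentials. States outside the support of $\mu$ carry no weight and need no replacement.

**Lemma 5** *In polynomial time we can find tame potentials $f_i$, of which at most a constant number $K$ are distinct, such that:*

*(a) Whenever $|P|\le3d$, we have $\mathbb E\big(f_i[P](j)-\delta_i[P](j)\big)^+=O(\varepsilon)$.*

*(b) Whenever $|P|\le d$, some $P^+\supseteq P$ with $|P^+|\le|P|+\varepsilon d$ has*
$$\mathbb E\big(\delta_i[P](j)-\max\{f_i[P^+](j),\ \delta_i[Q](j)\}\big)^+=O(\varepsilon).$$

*Proof.* Let $\hat\delta_i$ be $\delta_i$ clipped to $[m-M,m+M]$. This is a tame potential. Consider the functions $i\mapsto\hat\delta_i(p)-m(p)$, one for each state $p$.

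This family has pseudo-dimension at most 4. Otherwise there are five states $i_a$ and thresholds $z_a\in(-M,M]$ on which it realizes every pattern of lying below the thresholds. For each pair of indices, some $p$ then satisfies $\delta(i_a,p)-z_a<m(p)$ for exactly that pair. This contradicts Lemma 1.

In a family of $[-M,M]$-valued functions of pseudo-dimension at most 4, every $\gamma/2$-separated subset in $L_1(\mu)$ has size bounded in terms of $M/\gamma$ alone [Haussler, 1992]. Take $\gamma=\varepsilon^3/(2s)$ and greedily choose a maximal such subset. Give two states the same *type* if all chosen functions agree on them after rounding down to multiples of $\gamma/2$. The number of types is at most a constant $K$. Every function in the family is within $\gamma$, in $L_1(\mu)$, of a function that is constant on types.

For $i$ of type $\tau$, define
$$f_i(p)=\min\{z:\ \mu\{u\in\tau:\hat\delta_u(p)\le z\}\ge\varepsilon^2\mu(\tau)\}.$$
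Quantiles preserve order and commute with adding a number, so $f_i$ is a tame potential. For any $z$, Markov's inequality gives $(z-f_i(p))^+\le\varepsilon^{-2}\,\mathbb E[\,|\hat\delta_u(p)-z|\mid u\in\tau]$. Consequently, for every $p$,
$$\mathbb E\big(\hat\delta_i(p)-f_i(p)\big)^+\le\gamma+\gamma/\varepsilon^2\le\varepsilon/s.\tag{9}$$

(a) Fix $j$ and a type, and let $p\in P$ attain $f_i[P](j)$ for that type. An excess requires $\delta_i(p)<f_i(p)$.

If $f_i(p)>m(p)-M$, this happens on at most an $\varepsilon^2$ fraction of the type, and the excess is at most $M+\xi_P(j)$. If $f_i(p)=m(p)-M$, it requires $\xi_P(i)>M$, and the excess is at most $\xi_P(j)$. By (4) and independence, the expected excess is at most $\varepsilon^2(M+6)+36\varepsilon$.

(b) The event $\xi_P(i)>M$ has probability at most $2\varepsilon$ and is independent of $j$. By (4) and (6), it contributes $O(\varepsilon)$. Outside this event, $\delta_i[P]=\hat\delta_i[P]$. Apply Lemma 4 to the random potential $\hat\delta_i$. Then
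$$\big(\hat\delta_i[P](j)-f_i[P^+](j)\big)^+\le\big(\hat\delta_i[P](j)-\hat\delta_i[T_j](j)\big)^++\sum_{p\in T_j}\big(\hat\delta_i(p)-f_i(p)\big)^+.$$
By (9), the right side has mean at most $5\varepsilon$. □

Let $H_Q$ be the set of candidates with *to* pivots $Q$ and *from* pivots $Q'$. For a subset $H$ with pivots $P$ and $P'$, put
$$x_{ij}=f_i[P](j),\qquad y_{ij}=f'_j[P'](i),\qquad g_{ij}=h^{H_Q}(i,j).$$
The *surrogate utility* is
$$\widetilde{\mathcal U}(H)=\mathcal U(H_Q)+\sum_{i,j}W_{ij}\big(\max\{x_{ij},y_{ij}\}-g_{ij}\big)^+.\tag{10}$$
With $\delta_i,\delta'_j$ in place of $f_i,f'_j$, this expression equals $\mathcal U(H\cup H_Q)$ by (3). Lemma 5(a), applied in both directions, gives
$$\mathcal U(H\cup H_Q)\ge\widetilde{\mathcal U}(H)-O(\varepsilon)\qquad\text{for }|H|\le3d.\tag{11}$$
Lemma 5(b), applied in both directions to an optimal subset, gives a set $H^*$ with
$$|H^*|\le(1+2\varepsilon)d,\qquad\widetilde{\mathcal U}(H^*)\ge\mathrm{OPT}-O(\varepsilon).\tag{12}$$

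### 4.2 Separating Starts from Goals

The surrogate still couples $x_{ij}$ with $y_{ij}$. To separate them, define a *statistic* to be a function
$$\sigma(H)=\mathbb E\,\phi_{ij}(x_{ij})\qquad\text{or}\qquad\sigma(H)=\mathbb E\,\phi_{ij}(y_{ij}),$$
where each $\phi_{ij}$ is non-decreasing and 1-Lipschitz, with $\phi_{ij}(0)=0$. A statistic is an average of maxima over $H$, so it is monotonic and submodular. By (4) and (5),
$$0\le\sigma(H)\le M+2\lceil|H|/d\rceil.\tag{13}$$

**Lemma 6** *In polynomial time we can find a constant number of efficiently computable statistics $\sigma_1,\dots,\sigma_N$ such that, whenever $|H|,|J|\le3d$,*
$$\widetilde{\mathcal U}(H)\ge\widetilde{\mathcal U}(J)-\sum_k\big(\sigma_k(J)-\sigma_k(H)\big)^+-O(\varepsilon).$$

*Proof.* On sets of size at most $3d$, we approximate $\widetilde{\mathcal U}$ within $O(\varepsilon)$ by a function that is non-decreasing and 1-Lipschitz in each statistic. Let $w_{ij}=W_{ij}/(\mu_i\mu_j)\in[0,1]$. Dropping subscripts, $(\max\{x,y\}-g)^+$ is the length of a possibly empty interval from $g$ to $\max\{x,y\}$. Split this interval at $2M$.

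With $\hat g=\max\{g,2M\}$, the upper part has length
$$(x-\hat g)^++(y-\hat g)^+-(\min\{x,y\}-\hat g)^+.$$
The first two terms, multiplied by $w_{ij}$, define statistics. By (5), the last is at most $\xi_P(j)\,\mathbf 1[\xi'_{P'}(i)>M]$, which has mean at most $36\varepsilon$.

For the lower part, let $\rho_t(x)=\min\{1,(x/\varepsilon-t)^+\}$. The length of this part is within $2\varepsilon$ of
$$\varepsilon\sum_{t=0}^{2M^2-1}\mathbf 1[g\le t\varepsilon]\,\big(1-(1-\rho_t(x))(1-\rho_t(y))\big),$$
since only the steps containing $g$ and $\max\{x,y\}$ can be miscounted.

Put $w^t_{ij}=w_{ij}\mathbf 1[g_{ij}\le t\varepsilon]$ and $\eta=\varepsilon^2/K^2$. We use the weak regularity lemma of Frieze and Kannan [1999]. It refines the types of both directions into a constant number of classes such that, for all $t$ and all $u,v\in[0,1]^V$,
$$\big|\mathbb E\,(w^t_{ij}-\bar w^t_{ij})\,u_iv_j\big|\le\eta.\tag{14}$$
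Here $\bar w^t$ averages $w^t$ over each pair of classes. To construct the classes, use the deterministic algorithm of Alon and Naor [2006], which finds 0–1 vectors attaining an absolute fraction of the largest left side. While the value found is at least that fraction of $\eta$, split the classes by these vectors. Each split raises the bounded quantity $\sum_t\mathbb E(\bar w^t_{ij})^2$ by $\Omega(\eta^2)$.

Grouping by $f_i$ and $f'_j$ writes $(1-\rho_t(x_{ij}))(1-\rho_t(y_{ij}))$ as a sum of at most $K^2$ products $u_iv_j$ with $u,v\in[0,1]^V$. Replacing every $w^t$ by $\bar w^t$ therefore changes the total by at most $\varepsilon\cdot2M^2K^2\eta=2\varepsilon$.

For $i$ in class $a$ and $j$ in class $b$, the value $x_{ij}$ depends only on $j$, and $y_{ij}$ depends only on $i$. The contribution of $(t,a,b)$ is thus
$$\varepsilon\,\mu(a)\mu(b)\,\bar w^t_{ab}\,\big(1-(1-z)(1-z')\big),$$
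where $z,z'\in[0,1]$ are the conditional means of $\rho_t(x_{ij})$ and $\rho_t(y_{ij})$. Both $\varepsilon\mu(a)\mu(b)z$ and $\varepsilon\mu(a)\mu(b)z'$ are statistics. The contribution is non-decreasing and 1-Lipschitz in each. □

## 5 Approximation Algorithm

### 5.1 Local Search

The difference between two subsets can be broken into small exchanges that respect all statistics at once.

**Lemma 7** *For constants $b\ge1$ and $0<\beta\le1$ there is a constant $\omega$ such that the following holds for large $d$. If $|L|,|J|\le bd$, then there are at most $2n$ sets $H_a\supseteq L\cap J$, each differing from $L$ in at most $\omega$ candidates, with*
$$\sum_a(|H_a|-|L|)\le|J|-|L|+\beta d,\qquad\sum_a(|H_a|-|L|)^+\le|J|+\beta d.\tag{15}$$
*Moreover, every statistic satisfies*
$$\sum_a\big(\sigma(H_a)-\sigma(L)\big)\ge\sigma(J)-\sigma(L)-\beta,\qquad\sum_a\big(\sigma(L)-\sigma(H_a)\big)^+\le\sigma(L).\tag{16}$$

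*Proof.* We describe the exchanges of *to* pivots. For DDHs we also construct exchanges of *from* pivots in the reversed graph, and each kind leaves the statistics of the other kind unchanged. For DHs one construction serves both kinds.

Let $S$ be the set of *to* pivots of $L\cup J$, which we may assume is non-empty. Apply Lemma 10 to an $S$-forest with $A=S$. On each root path of $B_a$, apply Lemma 3 with accuracy $\beta/K$ to the uniform distribution on the distinct potentials $f_i$. The error is then at most $\beta$ for every $f_i$.

Let $X_a$ be the set of these portals. For a large constant $r\le d$,
$$\sum_a|X_a|=O\big(bd\,(KM/\beta)^2/\sqrt r\big)\le\beta d/2.$$
Form $H_a$ from $L$ by replacing its *to* pivots in $V_a$ with those of $J$, and then adding $X_a$. The bound $\omega$ and line (15) follow.

For (16), fix $(i,j)$ and write $x(H)$ for $x_{ij}$ and $\phi$ for $\phi_{ij}$. Let the best pivots of $L$ and $J$ lie in $V_a$ and $V_c$ respectively. If either set has no *to* pivot, take $a=c$. Every $e\ne a$ has $x(H_e)\ge x(L)$, which proves the second inequality. Also $x(H_c)\ge x(J)$, which proves the first inequality for this pair when $a=c$.

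Suppose $a\ne c$. Of the shortest paths from $j$ to the two best pivots, one has exactly one end in $V_a$. That path meets $Y(B_a)$, so a root path of $B_a$ intercepts it. Hence
$$x(H_a)\ge\min\{x(L),x(J)\}-\beta,\qquad x(H_c)\ge\max\{x(L),x(J)\}.$$
These two exchanges together change $\phi$ by at least $\phi(x(J))-\phi(x(L))-\beta$, and no other exchange lowers it. Taking expectations completes the proof. □

We guess the values of the statistics, and use local search to reduce the squared shortfall from the guess.

**Lemma 8** *For each constant $0<\theta\le\varepsilon$ and large $d$, we can compute in polynomial time a collection of subsets with the following property. For every $J$ with $|J|\le2d$, some member $L$ has $|L|\le|J|+3\theta d$ and $\sigma_k(L)\ge\sigma_k(J)-2\theta$ for $k=1,\dots,N$.*

*Proof.* Let $\sigma_0(H)=-|H|/d$. The algorithm uses constants $\lambda$ and $\omega$, fixed below.

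1. Start from $Z=\emptyset$. While some candidate raises some statistic by more than $\lambda$, add it to $Z$.
2. For each target $t\in[-4,0]\times[0,M+6]^N$ whose coordinates are multiples of $\theta$, define
$$\Psi(H)=\sum_{k=0}^N\big((t_k-\sigma_k(H))^+\big)^2.$$
3. For each target, start from $L=Z$. While changing at most $\omega$ candidates outside $Z$ lowers $\Psi$ by at least $\theta^2/(4n)$, make such a change. Record the final $L$.

By (13), step 1 ends with $|Z|\le N(M+2)/\lambda\le\theta d$ when $d$ is large. By submodularity, and since $1/d\le\lambda$, adding one candidate to a superset of $Z$ changes each $\sigma_k$ by at most $\lambda$.

Throughout step 3, $\Psi(L)\le N(M+6)^2+1$. The number of iterations is thus at most a constant times $n$. The term $k=0$ also bounds $|L|/d$. By (13) there is a $b\ge4$, depending only on $M$ and $N$, that bounds every $|\sigma_k|$ on all visited sets and on all sets of size at most $3d$. Choose in turn
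$$\beta=\frac{\theta}{2(N+1)},\qquad\omega\text{ from Lemma 7},\qquad\lambda=\frac{\theta^2}{16\,b\,\omega\,(N+1)}.$$

Let $\bar J=J\cup Z$, and consider the target with $\sigma_k(\bar J)-\theta<t_k\le\sigma_k(\bar J)$ for all $k$. Apply Lemma 7 to its final set $L$ and to $\bar J$. Put $\Delta_{ak}=\sigma_k(H_a)-\sigma_k(L)$. For $k=0,\dots,N$,
$$|\Delta_{ak}|\le\omega\lambda,\qquad\sum_a(-\Delta_{ak})^+\le b,\qquad\sum_a\Delta_{ak}\ge t_k-\sigma_k(L)-\beta.\tag{17}$$

If the positive entries for some $k$ sum to more than $3b$, scale them down until they sum to $3b$. Line (17) remains true because $t_k-\sigma_k(L)\le2b$. We now have $\sum_a\Delta_{ak}^2\le4b\omega\lambda$.

Let $z_k=(t_k-\sigma_k(L))^+$. Since entries were only lowered, $\Psi(H_a)\le\sum_k(z_k-\Delta_{ak})^2$. Therefore
$$\begin{aligned}\sum_a\big(\Psi(H_a)-\Psi(L)\big)&\le\sum_k\big(-2z_k(z_k-\beta)+4b\omega\lambda\big)\\&\le-\Psi(L)+(N+1)(\beta^2+4b\omega\lambda)\\&\le-\Psi(L)+\theta^2/2.\end{aligned}$$
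If $\Psi(L)>\theta^2$, one of the at most $2n$ exchanges would be accepted in step 3. So every $z_k\le\theta$, and $\sigma_k(L)\ge\sigma_k(\bar J)-2\theta$ for $k=0,\dots,N$. Both conclusions follow. □

### 5.2 Optimality Analysis

The preceding lemmas combine to give our main result.

**Theorem 1** *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time algorithm with the following guarantee. Its input is a planar search graph, a size $d$, any default heuristic, a distribution $\mu$, and weights $W_{ij}\le\mu_i\mu_j$. It selects a set $H$ of $d$ DHs, or of $d$ DDHs, with*
$$\mathcal U(H)\ge\mathrm{OPT}-\varepsilon\Lambda,$$
*where $\Lambda$ is defined by (2).*

*Proof.* Compute the hubs, types and statistics, and run Lemma 8 with $\theta=\varepsilon/N$. Take $J=H^*$ from (12). By Lemmas 6 and 8, some recorded $L$ has $|L|\le(1+5\varepsilon)d$ and $\widetilde{\mathcal U}(L)\ge\mathrm{OPT}-O(\varepsilon)$. By (11), the set $L\cup H_Q$ has utility at least $\mathrm{OPT}-O(\varepsilon)$. Its size is at most $(1+6\varepsilon)d$.

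By submodularity, a set of $k$ heuristics has a member whose removal loses at most a $1/k$ fraction of its utility. Repeatedly removing the least useful member until $d$ remain thus keeps at least a $1/(1+6\varepsilon)$ fraction. Since $\mathrm{OPT}\le1$, the result still has utility at least $\mathrm{OPT}-O(\varepsilon)$. A set with fewer than $d$ members is padded instead.

Do this for every recorded set and return the best result. Since $\Lambda\ge1/2$, dividing $\varepsilon$ by a large enough absolute factor gives the stated bound. □

**Corollary 1** *On planar search graphs, for every fixed $\varepsilon>0$, a set of size $d$ with*
$$\mathcal U(H)\ge(1-\varepsilon)\,\mathrm{OPT}-\varepsilon\alpha\tag{18}$$
*can be found in polynomial time in each of these cases:*

*(a) DHs or DDHs with uniform weights, or more generally with $\mu_i\mu_j/\kappa\le W_{ij}\le\mu_i\mu_j$ for a given $\mu$ and a fixed $\kappa$;*

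*(b) DHs with $W_{ij}=a_ib_j$, for any start distribution $a$ and goal distribution $b$.*

*With the zero default, this is a $(1-\varepsilon)$-approximation.*

*Proof.* Scaling $W$ does not affect (18). In case (a), $\Lambda\le\kappa(\mathrm{OPT}+\alpha)$.

In case (b), take $\mu=(a+b)/2$, so that $W_{ij}/4\le\mu_i\mu_j$. A maximum of DHs is a pseudometric. Its means under $a\otimes a$ and $b\otimes b$ are therefore at most twice its mean under $a\otimes b$. Hence $\Lambda\le\frac32(\mathrm{OPT}+\alpha)$.

In either case, apply Theorem 1 with a smaller $\varepsilon$. □

Line (18) says that the total heuristic value $\mathcal U(H)+\alpha$ is within a factor $1-\varepsilon$ of optimal. By Proposition 1(b), the term $\varepsilon\alpha$ cannot be removed. Returning the better of our subset and the greedy one also retains the bound $(1-1/e)\,\mathrm{OPT}$.

### 5.3 Game Maps

The game maps of Rayner *et al.* allow cardinal moves of cost 1, and diagonal moves of cost 1.5 that cut no closed corner. These graphs need not be planar.

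**Corollary 2** *Theorem 1 and Corollary 1 hold on connected game maps.*

*Proof.* Diagonals occur only in open $2\times2$ blocks. Replace the two diagonals of each block by a center joined to its four cells at cost 0.75. The graph becomes planar, and distances between cells are unchanged. Give the centers $\mu$-mass zero.

A shortest path from a cell $j$ to a center $q$ passes through a neighboring cell $u$. So $f(q)-\delta(j,q)\le f(u)-\delta(j,u)$ for every potential $f$. In other words, a center is dominated as a pivot by its four neighbors. In particular, (4) holds for a single center when $d\ge4$.

The proof treats centers as pivots only in this bound, and as hubs or portals. Replacing each such hub or portal by its four neighbors changes only the constants. □

## 6 Conclusion

We have shown that the $1-1/e$ guarantee for selecting differential heuristics is tight on general graphs, but can be raised to $1-\varepsilon$ on planar graphs and game maps with uniform or product weights. The scheme covers directed costs and places no bound on the number of heuristics selected.

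The result is theoretical. The exponent of the running time grows very quickly with $1/\varepsilon$, and we make no claim of a practical advantage over greedy selection. We leave open whether a faster scheme exists, whether the result extends to minor-free graphs or restricted pools of pivots, and whether the exact planar problem is NP-hard under uniform weights and the zero default.

## A Separating with Root Paths

Directions are ignored in this appendix. Fix a connected planar graph $G$, a rooted spanning forest, and a set $A$ of states containing all the roots.

**Lemma 9** *There is a set $B\supseteq A$ with $|B|=O(|A|)$ such that each component of $G-Y(B)$ has all its neighbors on the root paths of at most four states of $B$.*

*Proof.* Assume $n\ge4$ and triangulate $G$, which only strengthens the claim. Let $T$ be the graph on the faces whose edges are dual to the non-forest edges. It is connected because the forest has no cycle, and its degrees are at most 3. By Euler's formula, its edges outnumber its nodes by at most $|A|-2$.

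Mark one face at each state of $A$, and repeatedly delete unmarked leaves of $T$. What remains has at most $|A|$ leaves, and hence $O(|A|)$ nodes of degree 3. Call these nodes and the marked faces *special*. Let $B$ be the set of corners of special faces.

Let $\mathcal K$ be a component of $T$ minus the special faces. It is either a deleted tree, or a path of degree-2 nodes with deleted trees attached. So at most two edges of $T$ leave $\mathcal K$. Let $B_0\subseteq B$ consist of the ends of the corresponding edges of $G$.

The edges with exactly one side in $\mathcal K$ form a subgraph in which all degrees are even. Its forest edges therefore form a forest whose leaves lie in $B_0$. It follows that every state lying both on a face of $\mathcal K$ and on a face outside $\mathcal K$ belongs to $Y(B_0)$.

Let $I$ be the set of states on faces of $\mathcal K$ that are not in $Y(B_0)$. All faces at these states belong to $\mathcal K$. Thus $I$ misses $B$, and all neighbors of $I$ lie in $I\cup Y(B_0)$. A root path never leaves $Y(B_0)$ after entering it, so no root path of $B$ enters $I$.

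Every state outside $Y(B)$ lies on a non-special face, and hence in such a set $I$. Its component of $G-Y(B)$ stays in $I$ and has all its neighbors in $Y(B_0)$. □

**Lemma 10** *For every sufficiently large $r$, the states can be partitioned into $O(1+|A|/r)$ parts $V_a$ with $|A\cap V_a|\le r$. For each part there is a set $B_a$ of $O(\sqrt r)$ states such that every edge with exactly one end in $V_a$ has an end in $Y(B_a)$.*

*Proof.* Take $B$ from Lemma 9 and order it by increasing depth. The *segment* of $b\in B$ is the part of its root path not covered by earlier root paths. The segments partition $Y(B)$, and each contains exactly one state of $B$.

Call a component of $G-Y(B)$ *large* if it touches at least three segments, and *small* otherwise. By the edge bound for planar bipartite graphs, there are at most $2|B|$ large components.

Let $\Gamma$ have the segments and large components as nodes. Join two nodes if they touch each other or touch a common small component. Then $\Gamma$ is a minor of $G$ with $O(|A|)$ nodes.

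Frederickson [1987] showed that a planar graph on $k$ nodes can be covered by $O(1+k/r)$ regions of at most $r$ nodes, with every edge inside a region. Each region has $O(\sqrt r)$ *boundary* nodes, meaning nodes shared with another region. Apply this to $\Gamma$. Assign each node to a region containing it, and each small component to a region containing all the segments it touches. This defines the parts $V_a$, and $|A\cap V_a|\le r$.

For each boundary segment of region $a$, put its state of $B$ into $B_a$. For each boundary component, put in the at most four states given by Lemma 9.

Consider an edge $uv$ with $u\in V_a$ and $v\notin V_a$. If one end lies in a small component, the other lies in a segment belonging to both assigned regions. If both ends lie in nodes and the node of $u$ is not a boundary node, then the node of $v$ belongs to region $a$ as well as its own. So in every case one end lies in a boundary node of region $a$. If this node is a segment, that end is in $Y(B_a)$. If it is a component, the other end is. □
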